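\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}
\allowdisplaybreaks

\begin{document}

\title{Secure Distributed Storage Beyond Thresholds: Exact Multi-Site Trade-Off and an XOR-Based Scheme for Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly distributed file is stored so that prescribed sets of servers can recover it, while colluding servers learn at most a fraction $\alpha$ of it in mutual information. For $T$ servers that are all needed for recovery, Chou and Kliewer found the optimal storage and randomness, and showed that a fraction $1/T$ of the file can be hidden with no randomness. We determine how far these gains extend, for large files, in two settings. (i)~When each of $m$ sites must recover the file from a threshold number of its own servers, and servers collude across sites, we find the exact trade-off between storage, randomness, and leakage. With $m$ copies of the original system, $1/T$ drops to $T^{-m}$. (ii)~When the recovery sets are the edges of an arbitrary graph with $T$ vertices and independence number at most $z$, we give an explicit scheme that uses only XORs, no randomness, and shares of half the file size. It hides a fraction at least $2^{-\min(z,\lfloor T/2\rfloor)}$ of the file from every independent set. This fraction is optimal in the worst case over graphs, even among nonlinear schemes with unlimited storage and no randomness.
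\end{abstract}

\section{Introduction}
Threshold secret sharing \cite{shamir,blakley} keeps a distributed file private, but each server must store as many bits as the file contains. Chou and Kliewer \cite{CK20} lower this cost by letting colluding servers learn a fraction $\alpha$ of the file. In their model, all $T$ servers are needed for recovery and any $T-1$ may collude. Per file bit, the least storage at a server is $\max(1-\alpha,1/T)$, the least randomness is $[T(1-\alpha)-1]^+$, and an XOR-based scheme attains both. They later solved the case where any $\tau$ servers recover the file and any $z$ may collude \cite{CK24}. In both models some privacy is free. A fraction $1/T$, respectively $1-z/\tau$, of the file stays hidden with no randomness and no more storage than a non-private system needs.

These results are tight, so we ask how far they extend when recovery does not depend only on the number of servers. Non-perfect schemes for general access structures are studied in \cite{FHKP,JK}, perfectly private storage over graphs in \cite{LS}, and the randomness of perfect schemes in \cite{BDV}. The closest work is that of Hajiabadi, Khazaei, and Vahdani \cite{HKV}, on perfect schemes in which authorized sets also recover the dealer's randomness. Such a scheme stores the pair (secret, randomness) as a file and uses no further randomness. They prove an exponential lower bound for an OR of disjoint ANDs, so the exponential decay of free privacy is in essence due to them.

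In the other direction, the general method known to us is that of \cite{ISN}. It cuts the file into one part per maximal colluding set, and stores each part at all servers outside that set. If there are $N$ such sets, it hides a fraction $1/N$. When the recovery sets are the edges of a graph, $N$ can be as large as $3^{T/3}$ \cite{MM}, and it grows with $T$ even if only two servers can collude.

As an illustration, place five servers on a ring. Two neighbors must recover the file, and two non-neighbors may collude. The method of \cite{ISN} hides $1/5$ of the file and stores $3/5$ of it at each server. Instead, cut the file into four equal parts $F_1,\dots,F_4$, let $F_5\triangleq F_1\oplus F_2\oplus F_3\oplus F_4$, and store
\begin{gather*}
M_1\triangleq (F_1\Vert F_3),\quad M_2\triangleq (F_2\Vert F_4),\quad M_3\triangleq (F_3\Vert F_5),\\
M_4\triangleq (F_4\Vert F_1),\quad M_5\triangleq (F_5\Vert F_2).
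\end{gather*}
Neighbors hold four distinct $F_i$, and non-neighbors hold three. Thus $1/4$ of the file is hidden, with shares of half the file size. We will see that the same performance is possible for every graph in which at most two servers can collude, however many servers there are.

We make two contributions. The first is the complete storage--randomness--leakage region for any number of sites with arbitrary thresholds; one site is the case solved in \cite{CK20,CK24}. The second is an XOR-based scheme for every graph, which the first result shows to be optimal in the worst case. The scheme uses the spinor representation of a Clifford algebra in characteristic two. That algebra is classical \cite{Chevalley}, and we prove the facts we need. Exponentially long secrets were used in \cite{AARV} to obtain a rate independent of the graph, for conditional disclosure of secrets, where only pairs collude. Our scheme also uses long files, but it handles all independent sets at once and attains the optimal worst-case fraction.

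Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} describes the two coding schemes, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Problem statement}\label{sec:model}
Notation: $\llbracket a,b\rrbracket$ is the set of integers from $a$ to $b$, $[a]^+\triangleq\max(0,a)$, $\oplus$ is the XOR, $\Vert$ is concatenation, and $e_i$ is the $i$th unit vector.

The servers form the set $\mathcal T\triangleq\llbracket 1,T\rrbracket$, and the file $F$ is uniform on $\{0,1\}^{|F|}$. An \emph{access structure} is a family of recovery sets and a family of colluding sets of servers, such that no colluding set contains a recovery set.

\begin{defn}
A coding scheme is an arbitrary map $(F,R)\mapsto(M_t)_{t\in\mathcal T}$, where $R$ consists of $|R|$ uniform bits independent of $F$, and the share $M_t$ is a string of $|M_t|$ bits stored at Server~$t$. We write $M_{\mathcal S}\triangleq(M_t)_{t\in\mathcal S}$.
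\end{defn}

\begin{defn}
A tuple $(\boldsymbol\lambda,\rho,\alpha)$, with $\boldsymbol\lambda=(\lambda_t)_{t\in\mathcal T}$ and $\alpha\in[0,1]$, is achievable if for every $\epsilon>0$ there is a coding scheme with $|M_t|\leq(\lambda_t+\epsilon)|F|$ for all $t$, $|R|\leq(\rho+\epsilon)|F|$, and
\begin{align*}
H(F|M_{\mathcal A})&=0 &&\text{for all recovery sets }\mathcal A,\\
I(F;M_{\mathcal C})&\leq(\alpha+\epsilon)|F| &&\text{for all colluding sets }\mathcal C.
\end{align*}
The \emph{free privacy} $\delta^\star$ is the supremum of $1-\alpha$ over the achievable tuples with $\rho=0$.
\end{defn}

We consider two classes of access structures.

\emph{Multi-site systems.} The servers are partitioned into $m$ sites. Site $j$ has $T_j$ servers and thresholds $1\leq z_j<\tau_j\leq T_j$. Any $\tau_j$ servers of Site~$j$ form a recovery set. Any set with at most $z_j$ servers in Site~$j$, for every $j$, is a colluding set. All servers of Site~$j$ have the same storage rate, written $\lambda_j$. Define
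\[
\theta_j\triangleq 1-\frac{z_j}{\tau_j},\qquad \kappa_j\triangleq\frac{z_j}{\tau_j-z_j},
\]
and, for $\mathbf p\in[0,1]^m$,
\[
\Phi(\mathbf p)\triangleq\int_0^1\prod_{j:\,p_j<u}\theta_j\,du .
\]
If $1=p_0\geq p_1\geq\dots\geq p_m\geq p_{m+1}=0$, and $\omega_j\triangleq\prod_{i=j}^m\theta_i$ with $\omega_{m+1}\triangleq1$, then
\begin{align}
\Phi(\mathbf p)&=\sum_{l=0}^m(p_l-p_{l+1})\,\omega_{l+1}\label{eq:phi1}\\
&=\omega_1+\sum_{j=1}^m(\omega_{j+1}-\omega_j)\,p_j.\label{eq:phi2}
\end{align}

\emph{Graph systems.} For a simple graph $G$ on $\mathcal T$, the recovery sets are the edges and the colluding sets are the independent sets. Let $z(G)$ be the largest size of an independent set and $\nu(G)\leq\lfloor T/2\rfloor$ the largest size of a matching. Let $A$ be the adjacency matrix, and let $\rk(\mathcal S)$ be the rank over $\FF_2$ of its columns indexed by $\mathcal S$.

\section{Main results}\label{sec:results}
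\begin{thm}[Converse for multi-site systems]\label{th:conv}
If $(\boldsymbol\lambda,\rho,\alpha)$ is achievable in a multi-site system, then there is $\mathbf p\in[0,1]^m$ such that
\begin{align}
\lambda_j&\geq(1+\kappa_jp_j)/\tau_j,\quad j\in\llbracket1,m\rrbracket,\label{eq:lam}\\
\rho&\geq\textstyle\sum_{j=1}^m\kappa_jp_j,\label{eq:rho}\\
1-\alpha&\leq\Phi(\mathbf p).\label{eq:alpha}
\end{align}
\end{thm}

\begin{thm}[Achievability for multi-site systems]\label{th:ach}
Every tuple that satisfies \eqref{eq:lam}--\eqref{eq:alpha} for some $\mathbf p\in[0,1]^m$ is achievable by the $\FF_2$-linear scheme of Section~\ref{sec:sites}. In particular, $\delta^\star=\prod_j\theta_j$.
\end{thm}

\begin{cor}[Identical sites]\label{cor:sym}
Suppose that all sites have the same thresholds $(\tau,z)$ and storage rate $\lambda$. Then $(\lambda,\rho,\alpha)$ is achievable if and only if
\[
\lambda\geq\frac{1+\kappa p}{\tau},\quad \rho\geq m\kappa p,\quad\text{where } p\triangleq\Big[1-\frac{\alpha}{1-\theta^m}\Big]^+ .
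\]
\end{cor}

For $m=1$ these are the rates of \cite{CK20,CK24}. For $m$ copies of the system in \cite{CK20}, with $T$ servers in each, the least storage is
\[
\max\Big(\frac1T,\;1-\alpha\,\frac{1-1/T}{1-T^{-m}}\Big).
\]
As $m$ grows, this tends to $1-\alpha(1-1/T)$. The limit is the cost of leaving $\alpha|F|$ bits unprotected and sharing the rest perfectly. Hence the advantage of \cite{CK20} over that simple strategy vanishes exponentially in the number of sites.

\begin{thm}[XOR-based scheme for every graph]\label{th:graph}
Let $G$ be any graph on $\mathcal T$, and let $|F|$ be a multiple of $2^T$. The scheme of Section~\ref{sec:graph} uses no randomness, stores at most $|F|/2$ bits per server, and computes each stored bit as an XOR of at most $T$ file bits. Every edge recovers $F$, and every independent set $\mathcal S$ satisfies
\[
H(F|M_{\mathcal S})=2^{-\rk(\mathcal S)}|F|\geq 2^{-\min(z(G),\nu(G))}|F|.
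\]
\end{thm}

If $G$ has an edge, one of its ends must store $|F|/2$ bits even with no privacy constraint. The privacy in Theorem~\ref{th:graph} therefore costs neither storage nor randomness.

\begin{thm}[Worst-case optimality]\label{th:opt}
Suppose that $G$ has an induced matching with $m$ edges. Every achievable tuple with $\rho=0$, or with $\max_t\lambda_t\leq1/2$, satisfies $1-\alpha\leq2^{-m}$. Consequently, for all $T\geq2$ and $z\geq1$,
\[
\min_{G\text{ on }\mathcal T:\ z(G)\leq z}\delta^\star(G)=2^{-\min(z,\lfloor T/2\rfloor)} .
\]
\end{thm}

The last result shows that the guarantee $2^{-z}$ does not extend to larger recovery sets.

\begin{thm}[Recovery sets of size three]\label{th:three}
For every even $z\geq2$, there is an access structure on $3z$ servers whose recovery sets have size at most three, whose colluding sets have size at most $z$, and for which $\delta^\star\leq(5/21)^{z/2}<2^{-z}$.
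\end{thm}

\begin{rem}
Theorems~\ref{th:graph} and \ref{th:opt} also settle the worst case over graphs in the model of \cite{HKV}, for long secrets. A perfect randomness-recoverable scheme with a $b$-bit secret and $r$ random bits stores a file of $b+r$ bits and hides at least $b$ of them. Thus some graph on $T$ vertices needs $r/b\geq2^{\lfloor T/2\rfloor}-1$.

This ratio suffices for every graph. Let $k\triangleq\lfloor T/2\rfloor$, and run the scheme of Theorem~\ref{th:graph} on $F\in\FF_{2^d}^{2^T}$. The map $F\mapsto M_{\mathcal S}$ has a kernel of dimension at least $2^{T-k}$ for each independent set $\mathcal S$. The matrices $L$ with $2^{T-k}$ rows that are not surjective on a given kernel are zeros of a nonzero polynomial. For large $d$, some $L$ is therefore surjective on all the kernels. Take $LF$ as the secret and complementary coordinates of $F$ as the randomness. The secret is independent of each $M_{\mathcal S}$, and each edge recovers all of $F$.
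\end{rem}

\section{Coding schemes}\label{sec:scheme}
\subsection{Multi-site systems}\label{sec:sites}
Take $\mathbf p$ rational, and order the sites so that $p_1\geq\dots\geq p_m$. Regard the file as a sequence of symbols of $\FF_{2^d}$, where $2^d\geq\max_jT_j$. Give the servers of Site~$j$ distinct points $\beta_t\in\FF_{2^d}$. To \emph{encode} $(c_0,\dots,c_{\tau_j-1})$ at Site~$j$ means to store $\sum_ic_i\beta_t^i$ at each Server~$t$ of that site.

\textbf{Step 1}. Cut the file into layers $0,\dots,m$, where Layer~$l$ is a fraction $p_l-p_{l+1}$ of the file. Choose $|F|$ so that the number of symbols in each layer is a multiple of $\prod_j\tau_j(\tau_j-z_j)$.

\textbf{Step 2}. Each site $j\leq l$ stores Layer~$l$ with a ramp scheme \cite{Yamamoto,BM}. It encodes vectors made of $z_j$ fresh uniform keys followed by $\tau_j-z_j$ file symbols.

\textbf{Step 3}. The sites $j>l$ disperse Layer~$l$ without keys \cite{Rabin}, in the pattern of a product code. Arrange the layer in arrays of size $\tau_{l+1}\times\dots\times\tau_m$. Site~$j$ encodes every line of every array along the axis that belongs to Site~$j$.

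\subsection{Graph systems}\label{sec:graph}
\emph{Preliminaries.} For $w=(a,b)$ and $w'=(a',b')$ in $\FF_2^n\times\FF_2^n$, define
\[
Q(w)\triangleq a\cdot b,\qquad\langle w,w'\rangle\triangleq a\cdot b'+a'\cdot b .
\]
For $x\in\{0,1\}^n$, define
\[
\mathcal I_w(x)\triangleq\{i: x_i=0,\,a_i=1\}\cup\{i: x_i=1,\,b_i=1\}.
\]
The operator $N_w$ acts on arrays $Y=(Y[x])_{x\in\{0,1\}^n}$ by
\[
(N_wY)[x]\triangleq\bigoplus_{i\in\mathcal I_w(x)}Y[x\oplus e_i].
\]

\textbf{Step 1}. Give each server a label $w_t\in\FF_2^{n}\times\FF_2^n$ such that
\begin{equation}\label{eq:labels}
Q(w_t)=0,\qquad\langle w_s,w_t\rangle=A_{st},\qquad s,t\in\mathcal T .
\end{equation}
For Theorem~\ref{th:graph}, take $n=T$ and the following labels. Let $U$ be the strictly upper triangular part of $A$, and put
\[
q(y)\triangleq y^{\mathsf T}Uy,\qquad V_0\triangleq\{y\in\FF_2^T:Ay=0,\ q(y)=0\}.
\]
Lemma~\ref{lem:labels} shows that $V_0$ is a subspace. Let $P$ be a linear projection of $\FF_2^T$ with kernel $V_0$, and set $w_t\triangleq(Pe_t,UPe_t)$.

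\textbf{Step 2}. Cut the file into $2^n$ equal parts $F[x]$, $x\in\{0,1\}^n$.

\textbf{Step 3}. If $w_t=0$, Server~$t$ stores nothing. Otherwise, fix $i\in\llbracket1,n\rrbracket$ and $c\in\{0,1\}$ such that $i\in\mathcal I_{w_t}(x)$ whenever $x_i=c$; any nonzero coordinate of $w_t$ provides such a pair. Server~$t$ stores
\[
M_t\triangleq\big((N_{w_t}F)[x]\big)_{x:\,x_i=c}.
\]

\subsection{Examples}
\begin{ex}[Two sites, $T_j=\tau_j=2$, $z_j=1$, $\alpha=3/5$]
Corollary~\ref{cor:sym} gives $p=1/5$, $\lambda=3/5$, and $\rho=2/5$. With five file parts and two keys, the two sites store
\begin{align*}
M_1&\triangleq(F_1\Vert F_2\Vert K_1),& M_2&\triangleq(F_3\Vert F_4\Vert F_5\oplus K_1),\\
M_3&\triangleq(F_1\Vert F_3\Vert K_2),& M_4&\triangleq(F_2\Vert F_4\Vert F_5\oplus K_2).
\end{align*}
One server from each site together learn three parts. At the same $\alpha$, a single site would need only $\lambda=1/2$ and no keys.
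\end{ex}

\begin{ex}[The path $1$--$2$--$3$--$4$]
Here $n=2$ suffices. The labels $(10,00)$, $(00,10)$, $(11,00)$, $(00,01)$ satisfy \eqref{eq:labels} and give
\begin{align*}
M_1&=(F[10]\,\Vert\,F[11]),\\
M_2&=(F[00]\,\Vert\,F[01]),\\
M_3&=(F[10]\oplus F[01]\,\Vert\,F[11]),\\
M_4&=(F[00]\,\Vert\,F[10]).
\end{align*}
Each edge recovers $F$, and each non-adjacent pair misses one quarter of it. With shares of up to $2|F|/3$ bits, the method of \cite{ISN} hides one third. So Theorem~\ref{th:graph} does not attain $\delta^\star(G)$ for every individual graph.
\end{ex}

\section{Concluding remarks}\label{sec:concl}
We have found the exact limits of trading privacy for storage and randomness in multi-site threshold systems, and the exact worst-case free privacy in graph systems. XOR operations suffice in both cases.

Two questions remain open. The first is the worst-case trade-off over graphs when $1-\alpha$ exceeds the free privacy. The second is the worst-case free privacy over all access structures on $T$ servers. It is at least $1/\binom{T}{\lfloor T/2\rfloor}$ by the method of \cite{ISN}, and at most $3^{-\lfloor T/3\rfloor}$ by Corollary~\ref{cor:sym} with $(\tau,z)=(3,2)$. We do not determine the exponent.

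\appendices

\section{Proof of Theorem~\ref{th:conv} and Corollary~\ref{cor:sym}}
It suffices to treat one scheme that meets the constraints with $\epsilon=0$, because $\Phi$ is continuous on the compact set $[0,1]^m$. We measure entropies in units of $|F|$, so that $H(F)=1$.

For each $j$, choose uniformly a set $\mathcal A_j$ of $\tau_j$ servers of Site~$j$, and then uniformly a subset $\mathcal C_j\subset\mathcal A_j$ of size $z_j$. The choices are independent across sites and independent of $(F,R)$. Let $X_j\triangleq M_{\mathcal A_j}$ and $Y_j\triangleq M_{\mathcal C_j}$. Every entropy in this appendix is computed for fixed sets and then averaged over their choice.

\begin{lem}\label{lem:site}
If $W=(Y_i)_{i\in\mathcal J}$ and $j\notin\mathcal J$, then
\[
H(F|W,Y_j)\leq\theta_j\big(H(F|W)+H(Y_j|F,W)\big).
\]
\end{lem}
\begin{IEEEproof}
Han's inequality \cite{Han} states that, for any random variables $Z_1,\dots,Z_\tau,W$, the average of $H(Z_{\mathcal C}|W)$ over the subsets $\mathcal C$ of size $z$ is at least $(z/\tau)H(Z_1,\dots,Z_\tau|W)$. Hence
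\begin{align*}
H(Y_j|W)&\stackrel{(a)}{\geq}(1-\theta_j)H(X_j|W)\\
&\stackrel{(b)}{\geq}(1-\theta_j)H(F,Y_j|W),
\end{align*}
where $(a)$ is Han's inequality for fixed $\mathcal A_j$ and fixed sets at the other sites, and $(b)$ holds because $X_j$ determines $F$ and $Y_j$. Therefore
\begin{align*}
H(F|W,Y_j)&=H(F,Y_j|W)-H(Y_j|W)\\
&\leq\theta_jH(F,Y_j|W),
\end{align*}
and the chain rule completes the proof.
\end{IEEEproof}

Define
\[
r_j\triangleq H(Y_j|F,Y_{1:j-1}),\qquad p_j\triangleq\min(1,r_j/\kappa_j).
\]

\emph{Storage and randomness}: We have
\[
\tau_j\lambda_j\geq H(X_j)\geq H(F,Y_j)\geq1+r_j,
\]
which gives \eqref{eq:lam}. Given $F$, the shares are functions of $R$. Hence $\sum_jr_j=H(Y_{1:m}|F)\leq\rho$, which gives \eqref{eq:rho}.

\emph{Leakage}: For every set $\mathcal J$ of sites,
\begin{equation}\label{eq:base}
H(Y_{\mathcal J}|F,Y_{\mathcal J^c})\leq\sum_{j\in\mathcal J}r_j .
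\end{equation}
Indeed, expand the left side by the chain rule in increasing order of $j$. The term for $j$ is conditioned on $F$ and at least $Y_{1:j-1}$, so it is at most $r_j$.

From now on we use only Lemma~\ref{lem:site} and \eqref{eq:base}, which do not depend on the order of the sites. Relabel the sites, together with their numbers $r_j$ and $p_j$, so that $p_1\geq\dots\geq p_m$. Let $l$ be the number of sites with $p_j=1$. If $l=m$, then $\Phi(\mathbf p)=1$ and \eqref{eq:alpha} holds, so assume $l<m$. Put
\[
h_j\triangleq H(F|Y_{1:j}),\qquad g_j\triangleq H(Y_{j:m}|F,Y_{1:j-1}),
\]
with $g_{m+1}\triangleq0$. Lemma~\ref{lem:site} gives $h_j\leq\theta_j(h_{j-1}+g_j-g_{j+1})$. Multiplying by $\omega_{j+1}$ yields
\begin{equation}\label{eq:step}
\omega_{j+1}h_j-\omega_jh_{j-1}\leq\omega_j(g_j-g_{j+1}).
\end{equation}
Then
\begin{align*}
1-\alpha&\stackrel{(a)}{\leq}h_m\\
&\stackrel{(b)}{\leq}\omega_{l+1}h_l+\sum_{j=l+1}^m\omega_j(g_j-g_{j+1})\\
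&=\omega_{l+1}h_l+\omega_{l+1}g_{l+1}+\sum_{j=l+2}^m(\omega_j-\omega_{j-1})g_j\\
&\stackrel{(c)}{\leq}\omega_{l+1}+\sum_{j=l+1}^m\omega_j\kappa_jp_j\\
&\stackrel{(d)}{=}\omega_{l+1}+\sum_{j=l+1}^m(\omega_{j+1}-\omega_j)p_j\\
&\stackrel{(e)}{=}\Phi(\mathbf p).
\end{align*}
Here $(a)$ holds because $\bigcup_j\mathcal C_j$ is always a colluding set, and $(b)$ sums \eqref{eq:step} over $j>l$. For $(c)$, we use $h_l\leq1$, the fact that $\omega_j$ increases with $j$, and the bound $g_j\leq\sum_{i\geq j}\kappa_ip_i$ for $j>l$, which follows from \eqref{eq:base}. Step $(d)$ holds because $\theta_j\kappa_j=1-\theta_j$. Step $(e)$ follows from \eqref{eq:phi2}, since $p_1=\dots=p_l=1$. This proves Theorem~\ref{th:conv}.

For identical sites, $\omega_{j+1}-\omega_j=(1-\theta)\theta^{m-j}$ increases with $j$, while $p_j$ does not. Let $\bar p$ be the mean of the $p_j$. Chebyshev's sum inequality applied to \eqref{eq:phi2} gives
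\[
\Phi(\mathbf p)\leq\theta^m+(1-\theta^m)\bar p,
\]
with equality when all the $p_j$ are equal. Thus \eqref{eq:alpha} forces $\bar p\geq p$, and averaging \eqref{eq:lam} over $j$ and using \eqref{eq:rho} gives the bounds of Corollary~\ref{cor:sym}. Theorem~\ref{th:ach} with $p_j=p$ for all $j$ attains them.

\section{Proof of Theorem~\ref{th:ach}}
By continuity of $\Phi$, we may take $\mathbf p$ rational. The scheme is linear over $\FF_{2^d}$, hence over $\FF_2$.

\emph{Rates}: Site~$j$ uses the ramp scheme on Layers $j,\dots,m$, which form a fraction $p_j$ of the file. Per file bit, it uses $\kappa_jp_j$ key bits, and each of its servers stores
\[
\frac{p_j}{\tau_j-z_j}+\frac{1-p_j}{\tau_j}=\frac{1+\kappa_jp_j}{\tau_j}
\]
bits.

\emph{Decodability}: Any $\tau_j$ servers of Site~$j$ recover each encoded vector by interpolation.

\emph{Privacy}: It suffices to consider a set $\mathcal C$ with exactly $z_j$ servers in each Site~$j$. In Step~2, the keys enter the $z_j$ observed symbols through an invertible Vandermonde matrix. These symbols are therefore jointly uniform and independent of the file, and can be ignored.

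In Step~3, let $B_j\subset\FF_{2^d}^{\tau_j}$ be the kernel of the $z_j$ evaluations observed at Site~$j$. It has dimension $\tau_j-z_j$. An array of Layer~$l$ yields the zero observation if and only if, for every $j>l$, all its lines along the axis of Site~$j$ lie in $B_j$. These arrays form the space $\bigotimes_{j>l}B_j$, whose dimension is $\omega_{l+1}$ times the size of the array. Distinct arrays are independent, so \eqref{eq:phi1} gives
\[
H(F|M_{\mathcal C})=\sum_{l=0}^m(p_l-p_{l+1})\omega_{l+1}|F|=\Phi(\mathbf p)|F| .
\]
Finally, $\rho=0$ forces $\mathbf p=\mathbf 0$ in Theorem~\ref{th:conv}, so $\delta^\star=\Phi(\mathbf 0)=\prod_j\theta_j$.

\section{Proof of Theorem~\ref{th:graph}}
The scheme acts in the same way on each bit position of the parts $F[x]$. We may therefore view $N_w$ as an operator on $\FF_2^{2^n}$. The first two lemmas are standard facts about spinors \cite{Chevalley}.

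\begin{lem}\label{lem:cliff}
The map $w\mapsto N_w$ is linear, and
\[
N_w^2=Q(w)I,\qquad N_wN_{w'}+N_{w'}N_w=\langle w,w'\rangle I .
\]
\end{lem}
\begin{IEEEproof}
Define
\begin{align*}
(D_iY)[x]&\triangleq\mathbf 1\{x_i=0\}\,Y[x\oplus e_i],\\
(E_iY)[x]&\triangleq\mathbf 1\{x_i=1\}\,Y[x\oplus e_i].
\end{align*}
Then $N_w=\sum_i(a_iD_i+b_iE_i)$, which is linear in $w$. We have $D_i^2=E_i^2=0$. The operators $D_iE_i$ and $E_iD_i$ keep the entries with $x_i=0$ and $x_i=1$, respectively, and set the others to zero. Hence $D_iE_i+E_iD_i=I$. Operators with different indices commute, so the cross terms of $N_w^2$ cancel in characteristic two, and $N_w^2=\sum_ia_ib_iI$. Applying this identity to $w+w'$ gives the second one.
\end{IEEEproof}

\begin{lem}\label{lem:kernel}
Let $v_1,\dots,v_k\in\FF_2^n\times\FF_2^n$ be linearly independent, with $Q(v_i)=0$ and $\langle v_i,v_j\rangle=0$ for all $i,j$. Then $\bigcap_{i=1}^k\ker N_{v_i}$ has dimension $2^{n-k}$.
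\end{lem}
\begin{IEEEproof}
The case $k=0$ is clear. For $k\geq1$, let $\mathcal K\triangleq\bigcap_{i<k}\ker N_{v_i}$, which has dimension $2^{n-k+1}$ by induction. The form $\langle\cdot,\cdot\rangle$ is nondegenerate, so there is $v$ with $\langle v,v_k\rangle=1$ and $\langle v,v_i\rangle=0$ for $i<k$. By Lemma~\ref{lem:cliff}, both $N_{v_k}$ and $N_v$ commute with $N_{v_i}$ for $i<k$. Both therefore map $\mathcal K$ into itself.

Restrict $N_{v_k}$ to $\mathcal K$. Its image lies in its kernel, because $N_{v_k}^2=0$. Conversely, if $Y\in\mathcal K$ and $N_{v_k}Y=0$, then
\[
Y=(N_{v_k}N_v+N_vN_{v_k})Y=N_{v_k}(N_vY)
\]
lies in its image. The kernel and the image coincide, so each has half the dimension of $\mathcal K$.
\end{IEEEproof}

\begin{lem}\label{lem:labels}
The set $V_0$ is a subspace, and the labels $w_t=(Pe_t,UPe_t)$ satisfy \eqref{eq:labels}. For every independent set $\mathcal S$, the span of $(w_t)_{t\in\mathcal S}$ has dimension $\rk(\mathcal S)$.
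\end{lem}
\begin{IEEEproof}
Since $A=U+U^{\mathsf T}$,
\begin{equation}\label{eq:polar}
q(y+y')=q(y)+q(y')+y^{\mathsf T}Ay' .
\end{equation}
Hence $V_0$ is a subspace, and $q$ is constant on its cosets. Consider the linear map $w(y)\triangleq(Py,UPy)$, whose kernel is $V_0$. Since $y+Py\in V_0$,
\[
Q(w(y))=q(Py)=q(y).
\]
With \eqref{eq:polar}, this gives $\langle w(y),w(y')\rangle=y^{\mathsf T}Ay'$. As $q(e_t)=0$, we obtain \eqref{eq:labels}.

If $y$ is supported on an independent set $\mathcal S$, then $q(y)=0$. For such $y$, we thus have $w(y)=0$ if and only if $Ay=0$. So $w$ and $A$ have the same rank on the vectors supported on $\mathcal S$.
\end{IEEEproof}

\emph{Storage}: Server~$t$ stores at most half of the entries of $Y\triangleq N_{w_t}F$, and each entry is an XOR of at most $n=T$ parts of $F$. These entries determine all of $Y$. This is clear if $w_t=0$. Otherwise, $N_{w_t}Y=0$ by Lemma~\ref{lem:cliff}. With $(i,c)$ as in Step~3, every $x$ with $x_i=c$ therefore satisfies
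\[
Y[x\oplus e_i]=\bigoplus_{j\in\mathcal I_{w_t}(x)\setminus\{i\}}Y[x\oplus e_j],
\]
and all the terms on the right are stored.

\emph{Decodability}: If $\{s,t\}$ is an edge, Lemma~\ref{lem:cliff} and \eqref{eq:labels} give the decoding rule
\[
F=N_{w_s}(N_{w_t}F)\oplus N_{w_t}(N_{w_s}F).
\]

\emph{Privacy}: Let $\mathcal S$ be independent. Given $M_{\mathcal S}$, each bit position of $F$ is uniform on a coset of $\bigcap_{t\in\mathcal S}\ker N_{w_t}$, independently across positions. Since $N_w$ is linear in $w$, this intersection is unchanged if we keep only a maximal linearly independent subfamily of $(w_t)_{t\in\mathcal S}$. By Lemma~\ref{lem:labels}, the subfamily has $\rk(\mathcal S)$ members and satisfies the hypotheses of Lemma~\ref{lem:kernel}. Hence $H(F|M_{\mathcal S})=2^{-\rk(\mathcal S)}|F|$.

It remains to bound the rank. We have $\rk(\mathcal S)\leq|\mathcal S|\leq z(G)$. Next, take a nonsingular submatrix of $A$ of order $\rk(\mathcal S)$ with its columns in $\mathcal S$. Its rows lie outside $\mathcal S$, because $\mathcal S$ is independent. A nonzero term of its determinant is then a matching of size $\rk(\mathcal S)$, so $\rk(\mathcal S)\leq\nu(G)$.

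\section{Proof of Theorem~\ref{th:opt}}
Restrict a scheme to the $2m$ servers of the induced matching. Each matching edge is a recovery set, and any choice of one end from each edge is independent in $G$. The restriction is thus a scheme for $m$ sites with $T_j=\tau_j=2$ and $z_j=1$, for which $\theta_j=1/2$ and $\kappa_j=1$. If $\rho=0$, then \eqref{eq:rho} forces $\mathbf p=\mathbf 0$. If all storage rates are at most $1/2$, then \eqref{eq:lam} does. In both cases, $1-\alpha\leq\Phi(\mathbf 0)=2^{-m}$.

Now let $m\triangleq\min(z,\lfloor T/2\rfloor)$. By Theorem~\ref{th:graph}, $\delta^\star(G)\geq2^{-m}$ whenever $z(G)\leq z$. Partition $\mathcal T$ into $m$ parts of size at least two, and let $G$ be the disjoint union of the cliques on these parts. Then $z(G)=m\leq z$, and $G$ has an induced matching with $m$ edges. Hence $\delta^\star(G)\leq2^{-m}$.

\section{Proof of Theorem~\ref{th:three}}
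Take $z/2$ groups of six servers, and name the servers of a group $1,1',2,2',3,3'$. The recovery sets are the pairs $\{i,i'\}$ and all triples within a group. The colluding sets are the sets that contain no recovery set. They have at most two servers in each group.

We use the Zhang--Yeung inequality \cite{ZY}, which was applied to secret sharing in \cite{BLP}. It states that all random variables $Z_1,\dots,Z_4$ satisfy
\begin{multline}\label{eq:zy}
2I(Z_3;Z_4)\leq I(Z_1;Z_2)+I(Z_1;Z_3,Z_4)\\+3I(Z_3;Z_4|Z_1)+I(Z_3;Z_4|Z_2).
\end{multline}
By averaging, it also holds conditionally on any variable $W$.

Fix a scheme, a group, and a variable $W$ that includes $R$. For a subset $\mathcal S$ of the group, put $f(\mathcal S)\triangleq H(F|M_{\mathcal S},W)$, and let $h\triangleq f(\emptyset)$. Given $W$, the shares are functions of $F$, so $H(M_{\mathcal S}|W)=h-f(\mathcal S)$. Thus $f$ is supermodular, and it vanishes on recovery sets.

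Let $\delta$ be the minimum of $f$ over the twelve colluding pairs of the group. Supermodularity gives
\[
f(1')\geq f(1',2)+f(1',2')\geq2\delta,\qquad f(1)+f(1')\leq h .
\]
Hence $f(1)\leq h-2\delta$, and by symmetry the same bound holds for $f(2)$ and $f(3)$.

Apply \eqref{eq:zy}, given $W$, to $(Z_1,\dots,Z_4)=(M_1,M_{1'},M_2,M_3)$. The five informations are
\begin{align*}
I(M_2;M_3|W)&=h-f(2)-f(3)+f(2,3),\\
I(M_1;M_{1'}|W)&=h-f(1)-f(1'),\\
I(M_1;M_2,M_3|W)&=h-f(1)-f(2,3),\\
I(M_2;M_3|M_1,W)&=f(1)-f(1,2)-f(1,3),\\
I(M_2;M_3|M_{1'},W)&=f(1')-f(1',2)-f(1',3).
\end{align*}
Substituting them gives
\begin{multline*}
3f(2,3)+3f(1,2)+3f(1,3)+f(1',2)+f(1',3)\\\leq f(1)+2f(2)+2f(3).
\end{multline*}
Therefore $11\delta\leq5(h-2\delta)$, that is, $\delta\leq5h/21$.

Start with $W=R$. In each group in turn, choose a colluding pair that attains $\delta$, and append its shares to $W$. The chosen pairs form a colluding set $\mathcal C$ with
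\begin{align*}
H(F|M_{\mathcal C})&\leq H(F|M_{\mathcal C},R)+|R|\\
&\leq(5/21)^{z/2}|F|+|R| .
\end{align*}
Letting $|R|/|F|\to0$ gives $\delta^\star\leq(5/21)^{z/2}$.

\end{document}
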